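# How much advice does a robust bandit policy need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for the stochastic $K$-armed bandit is robust if its regret at time $n$ is of order $\log n$ with probability at least $1-1/n$. Salomon and Audibert showed that no anytime policy is robust, although knowing the horizon or the best mean $\mu^*$ makes robustness possible. This paper determines how many bits of prior knowledge are needed, when that knowledge does not depend on the labels of the arms. If the gap is at least $\varepsilon$, any rounding of $\mu^*$ needs $\log_2(1/\varepsilon)-O(1)$ bits, whereas the best advice has $(\kappa+o(1))\log_2\log_2(1/\varepsilon)$ bits. Here $\kappa=1$ if constants may depend on the environment, $\kappa=\min(2,K-1)$ for uniform bounds on the regret, and $\kappa=K-1$ for uniform bounds on the sampling times. The first threshold is also the one for bounded expected regret. Advice about the horizon needs $\log_2\log\log n+O(1)$ bits. One such bit leaves the impossibility result intact, while a three-valued hint gives super-polylogarithmic confidence. With two arms, combining both kinds of advice gains nothing at first order.

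## 1. Introduction

In a stochastic bandit problem, an agent repeatedly pulls one of $K$ arms and collects a reward drawn from the unknown distribution of that arm. The regret is what is lost by not pulling the best arm throughout. Its expectation after $n$ rounds can be kept of order $\log n$, and in general no lower [2, 13]. An agent who plays only once also wants the regret to be small on that particular run. Whether this can be guaranteed depends on what is known before the game starts.

Audibert, Munos and Szepesvári [1] obtained regret of order $\log n$ with probability $1-1/n$ when the horizon $n$ is known. Salomon and Audibert [18] proved that without the horizon the failure probability cannot decay faster than every power of $1/\log n$. They also proved that knowing the best mean $\mu^*$ restores polynomial decay. Later works describe the tail of the regret and its trade-off with the expectation in detail [9, 11, 17, 20], with a horizon that is either given or entirely unknown.

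Prior knowledge has also been studied as a route to bounded expected regret. It is enough to know a value separating $\mu^*$ from the other means [12], or $\mu^*$ with a lower bound on the gap [5], or $\mu^*$ alone [10, 12]. The gap alone is not enough [5]. Lattimore and Munos [14] treat a general class of environments, and obtain bounded regret when the mean of the best arm suffices to recognise it as best.

Each of these results starts from a given piece of knowledge. We ask which is the *shortest* one that works. An adviser sees the distributions of the arms, but not their labels, and sends one hint before the first round. The restriction on labels excludes the hint that names the best arm, and it is satisfied by $\mu^*$, the gap, a separating value and the horizon.

If the gap is at least $\varepsilon$, a separating value or a rounding of $\mu^*$ takes about $\log_2(1/\varepsilon)$ bits. We show that the optimum is exponentially shorter: $\log_2\log_2(1/\varepsilon)+O(1)$ bits are necessary and sufficient for weak robustness, and for bounded expected regret. The two uniform notions of robustness of [18] multiply this length by $\min(2,K-1)$ and by $K-1$ (Corollary 4.3). For advice about the horizon, we find which confidence levels can be reached with $m$ hints (Theorem 5.2). In particular, the impossibility result of [18] remains true with two hints and becomes false with three. Theorem 5.4 treats joint advice for two arms.

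To our knowledge these questions have not been studied. Counting advice bits is standard for online algorithms [4]. In sequential learning, [19] relates Bayesian regret to the information gathered by the agent, and [16] uses a chromatic number to count additional feedback bits in a model with deterministic feedback. Our proofs adapt the two-environment argument of [18] and several ideas from combinatorics and harmonic analysis, which are credited where they appear.

Section 2 gives the definitions. Sections 3 and 4 contain the lower and upper bounds for advice about the environment. Section 5 deals with the horizon, and Section 6 gathers the proofs.

## 2. Problem setup and definitions

We follow the notation of [18]. The number of arms $K\ge2$ is fixed, and constants may depend on it. An environment is a tuple $\theta=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$. Under $\mathbb P_\theta$ the variables $X_{k,s}\sim\nu_k$ are independent, and the $s$-th pull of arm $k$ returns $X_{k,s}$. An anytime policy chooses the arm $I_t$ from past observations and an independent random seed.

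Let $T_k(n)$ be the number of pulls of arm $k$ up to time $n$, let $T_k(\infty)$ be its limit, and let $\hat X_{k,s}$ be the average of $X_{k,1},\dots,X_{k,s}$. Write $\mu_k$ for the mean of $\nu_k$, $k^*$ for a best arm, $\mu^*=\mu_{k^*}$, $\Delta_k=\mu^*-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$. The regret is
$$\hat R_n=\sum_{t=1}^nX_{k^*,t}-\sum_{t=1}^nX_{I_t,T_{I_t}(t)},$$
and $\mathbb E_\theta\hat R_n=\sum_k\Delta_k\mathbb E_\theta T_k(n)$.

We denote by $\Theta^+$ the set of environments with $\Delta>0$, and by $\Theta^\varepsilon$ the set of those with $\Delta\ge\varepsilon$. Throughout,
$$0<\varepsilon\le1/4,\qquad L=\log_2(1/\varepsilon),$$
and $f\gg g$ means that $f(n)/g(n)\to\infty$.

**Definition 1 (scheme).** Let $\Theta$ be $\Theta^+$ or $\Theta^\varepsilon$. A *scheme* on $\Theta$ consists of:

- a *hint* $h(\theta,n)$ for each $\theta\in\Theta$ and $n\ge2$, which is unchanged when the arms of $\theta$ are permuted;
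- an anytime policy $\pi_i$ for each hint $i$.

In environment $\theta$ with horizon $n$, the agent runs $\pi_{h(\theta,n)}$. We speak of an *environment scheme* if $h$ depends only on $\theta$, and of a *horizon scheme* if it depends only on $n$. Using $m$ hints costs $\log_2m$ bits.

An environment scheme is thus a partition of $\Theta$ into symmetric classes, each with its own anytime policy.

**Definition 2 (after [18]).** A scheme is $f$-$\mathcal T$ if there are $C,\tilde C>0$ such that, for all $\theta\in\Theta$, $n\ge2$ and $k\neq k^*$,
$$\mathbb P_\theta\Big(T_k(n)\ge C\frac{\log n}{\Delta_k^2}\Big)\le\frac{\tilde C}{f(n)}.$$
It is $f$-$\mathcal R$ if there are $C,\tilde C>0$ such that, for all $\theta\in\Theta$ and $n\ge2$,
$$\mathbb P_\theta\Big(\hat R_n\ge C\frac{\log n}{\Delta}\Big)\le\frac{\tilde C}{f(n)}.$$
In the weak versions $f$-w$\mathcal T$ and $f$-w$\mathcal R$, the constants may depend on $\theta$.

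We will need the following refinement of [18, Proposition 2.1].

**Proposition 2.1.** *Assume that $f(n)\le n^\beta$ for some $\beta>0$. A scheme is $f$-$\mathcal R$ if and only if there are $C',\tilde C'>0$ such that, for all $\theta\in\Theta$, $n\ge 2$ and $k\ne k^*$,*
$$\mathbb P_\theta\Big(T_k(n)\ge C'\frac{\log n}{\Delta\,\Delta_k}\Big)\le\frac{\tilde C'}{f(n)}.\tag{1}$$
*If it is $f$-$\mathcal R$ with constant $C$, one can take $C'=2C+K\beta$. Moreover,*
$$f\text{-}\mathcal T\Rightarrow f\text{-}\mathcal R\Rightarrow f\text{-w}\mathcal R\Leftrightarrow f\text{-w}\mathcal T.$$

## 3. Impossibility results

The obstruction found in [18] is an arm that has the same distribution in two environments and is best in only one of them. Since hints ignore labels, the position of this arm no longer matters. For Bernoulli arms with means in $[1/4,3/4]$, every scheme must therefore obey the following rule.

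- **(a)** If two environments share a hint, the best mean of one is not a suboptimal mean of the other.

For instance, no hint that depends only on the gaps can work, because $(\frac12,\frac14)$ and $(\frac34,\frac12)$ would share it. With two arms, (a) says that the pairs $\{z,y\}$ and $\{y,x\}$ receive different hints whenever $z<y<x$. This is a proper colouring of the shift graph of Erdős and Hajnal [8], whose chromatic number is logarithmic in the number of points.

**Theorem 3.1.** *Consider an environment scheme on $\Theta^\varepsilon$ with $m$ hints. Assume that one of the following holds:*

- *it is $f$-w$\mathcal T$, where $f\gg\log^\alpha$ for every $\alpha>0$;*
- *its expected regret is $o(\log n)$ in every environment.*

*Then $m>L-1$. If in addition the hint is a function of $\mu^*$, then $m\ge\lfloor1/(2\varepsilon)\rfloor$.*

The last bound also applies to hints that specify a value strictly between $\mu^*$ and the other means, since the environments with means $(x+\varepsilon,x,\dots,x)$, $x=0,\varepsilon,2\varepsilon,\dots$, need different values.

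When the constants must be uniform over environments, rule (a) becomes quantitative.

- **(b)** Suppose that a suboptimal arm is pulled at most $G\log n$ times, up to a polynomially small probability. Then its mean is at distance at least of order $G^{-1/2}$ from every best mean that occurs with the same hint.

**Theorem 3.2.** *Let $\beta,C>0$. There is $c>0$, depending only on $K$, $\beta$ and $C$, such that the following holds for every $\varepsilon$ and every environment scheme on $\Theta^\varepsilon$ with $m$ hints.*

*(i) If the scheme is $n^\beta$-$\mathcal T$ with constant $C$, then $m\ge cL^{K-1}$.*

*(ii) If $K\ge3$ and the scheme is $n^\beta$-$\mathcal R$ with constant $C$, then $m\ge cL^2/\log L$.*

Here is the idea of the proof. Let $A$ be the set of best means that occur with a given hint. Under $n^\beta$-$\mathcal T$, rule (b) forces $A$ to have a hole of size comparable to $\Delta_k$ at distance $\Delta_k$ from $\mu^*$. However, the points of a set that see holes at many scales form an exponentially small proportion of the interval. On average, one hint can therefore serve only a bounded number of the roughly $L^{K-1}$ combinations of scales.

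Under $n^\beta$-$\mathcal R$, only the second best arm requires such a hole. This leaves about $m/L$ usable hints for a typical best mean and scale. By rule (a), applied to a third arm, these small sets of hints must differ for exponentially many best means. Each must then have size at least of order $L/\log m$.

*Remark.* We prove (a) and (b) directly and do not invoke Theorem 3.3 of [18]. Its overlap condition, as stated in the arXiv version, is too weak for laws that are not mutually absolutely continuous. The pair $(\delta_{1/2},\mathrm{Ber}(1/4))$, $(\delta_{1/2},\delta_1)$ satisfies it, yet pulling arm 2 until its first zero and arm 1 afterwards is robust. The conclusion of [18] for the class of all environments is not affected.

## 4. Positive results

Rule (a) does not require the hint to locate $\mu^*$. It only requires a property that $\mu^*$ has and the other means lack. For two numbers, the position of the first binary digit at which they differ provides such a property, as in the deterministic coin tossing of Cole and Vishkin [6]. Since means are only estimated, the property has to hold with a margin.

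### 4.1. The sieve policy

For a *level* $j\in\{1,2,\dots\}$ and $x\in[0,1]$, set
$$c_j(x)=\lfloor2^jx\rfloor,\qquad V_j(x)=\{c_j(x)-1,\ c_j(x),\ c_j(x)+1\}.$$
A *sieve* is a family $W=(W_j)_{j\in S}$ of subsets of $\mathbb Z$, indexed by a set $S$ of at most $K-1$ levels. It *fits* $\theta$ with levels $r_k\in S$, $k\ne k^*$, if
$$V_j(\mu^*)\subset W_j\ \text{ for all }j\in S,\qquad V_{r_k}(\mu_k)\cap W_{r_k}=\emptyset\ \text{ for all }k\ne k^*.$$
Its penalty is
$$w(x)=\max\{4^{-j}:\ j\in S,\ c_j(x)\notin W_j\},$$
with $\max\emptyset=0$. The following policy has the form of the policy GCL$^*$ of [18], with $w(x)$ in place of $(\mu^*-x)_+^2$.

> **SIEVE($W$)**
>
> - In the first $K$ rounds, pull every arm.
> - At a later round $t$, pull an arm $k$ that minimises $T_k(t-1)\,w\big(\hat X_{k,T_k(t-1)}\big)$.

**Theorem 4.1.** *If $W$ fits $\theta$ with levels $(r_k)$, then under SIEVE($W$), for all $k\ne k^*$ and $u>0$,*
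$$\mathbb P_\theta\big(T_k(\infty)\ge1+4^{r_k}u\big)\le2Ke^{-2u}.$$

### 4.2. Small families of sieves

The level of arm $k\neq k^*$ is $j_k=\lceil\log_2(3/\Delta_k)\rceil$, so that $3\le2^{j_k}\Delta_k<6$. The simplest hint is the set of pairs
$$\big\{\big(j_k,\ \lfloor2^{j_k}\mu^*\rfloor\bmod9\big):\ k\ne k^*\big\}.\tag{2}$$
It gives the scale of each gap and about three bits of $\mu^*$ at that scale. The weaker notions allow shorter hints, because an arm can then be rejected at a level finer than its own. For these we use random sieves, in the spirit of Linial's colour reduction [15].

**Theorem 4.2.** *There are three environment schemes on $\Theta^+$, each with bounded expected regret in every environment, such that for all $\beta>0$ and all $\varepsilon$:*

*(i) the first, whose hint is (2), is $n^\beta$-$\mathcal T$, uses at most $(9L+18)^{K-1}$ hints on $\Theta^\varepsilon$, and satisfies*
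$$\sup_n\mathbb E_\theta\hat R_n\le\sum_{k\ne k^*}\Big(\Delta_k+\frac{18(1+\log2K)}{\Delta_k}\Big);$$

*(ii) the second is $n^\beta$-$\mathcal R$ and uses $O(L^2(\log L)^{K-2})$ hints on $\Theta^\varepsilon$;*

*(iii) the third is $n^\beta$-w$\mathcal T$ and uses at most $164K^4(L+3)$ hints on $\Theta^\varepsilon$.*

None of these schemes needs to know $\varepsilon$. Together with Section 3, they give our main result.

**Corollary 4.3.** *Fix $\beta>0$. As $\varepsilon\to0$, the advice that an environment scheme on $\Theta^+$ needs on $\Theta^\varepsilon$ is as follows.*

| Requirement | Hints necessary | Hints sufficient | Bits |
|---|---|---|---|
| $n^\beta$-w$\mathcal T$, $n^\beta$-w$\mathcal R$, or bounded expected regret | $L-1$ | $O(L)$ | $\log_2L+O(1)$ |
| $n^\beta$-$\mathcal R$, for $K\ge3$ | $\Omega(L^2/\log L)$ | $O(L^2(\log L)^{K-2})$ | $2\log_2L+O(\log\log L)$ |
| $n^\beta$-$\mathcal T$ | $\Omega(L^{K-1})$ | $O(L^{K-1})$ | $(K-1)\log_2L+O(1)$ |

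*For $K=2$, the properties $n^\beta$-$\mathcal R$ and $n^\beta$-$\mathcal T$ coincide.*

The transition in the first row is abrupt. With $L-1$ hints, super-polylogarithmic confidence is impossible. With a constant factor more, the number of suboptimal pulls over the whole infinite game has an exponential tail. For two arms and $\varepsilon=2^{-50}$, hint (2) takes 9 bits, while any rounding of $\mu^*$ needs at least 49. In the second row, we do not know the exact power of $\log L$ in the number of hints.

## 5. Horizon policies

We now let the hint depend on $n$. All schemes in this section are defined on $\Theta^+$. To tune an upper confidence bound, it is enough to know $\log n$ within a factor of two, as in exponential doubling [3]. This rounding turns out to be optimal.

**Theorem 5.1.** *Let $\beta>0$. Every $n^\beta$-w$\mathcal T$ horizon scheme uses $\Omega(\log\log n)$ hints on $\{2,\dots,n\}$. Some $n^\beta$-$\mathcal T$ horizon scheme uses at most $1+\lceil\log_2\log_2n\rceil$.*

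A fixed number of hints can therefore give only a weaker confidence. In the next statement, $f^c$ is the $c$-th power of $f$, and $g^{[r]}$ is the $r$-fold composition of $g$.

**Theorem 5.2.** *Let $m\ge2$. Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded, with $f(x)\le x^\beta$ for some $\beta>0$.*

*(i) If $(f^c)^{[m-1]}\gg\log$ for every $c>0$, then no horizon scheme with at most $m$ hints is $f$-w$\mathcal T$.*

*(ii) If $(f^c)^{[m-1]}(n)=O(\log n)$ for some $c>0$, then some horizon scheme with $m$ hints is $f$-$\mathcal T$.*

For $m=2$, the condition in (i) says that $f\gg\log^\alpha$ for all $\alpha$. This is the condition under which [18] excludes anytime policies, so one bit about the horizon does not move that barrier. By (ii), three hints reach $f(n)=\exp((\log\log n)^2)$.

The reason is that two horizons $N<n$ cannot share a hint when $N$ lies between a multiple of $\log n$ and a small power of $f(n)$. After a change of variable, this resembles colouring the real line with a forbidden interval of distances. We adapt the solution of that problem by Eggleton, Erdős and Skilton [7].

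To show that every further hint helps, we use the classical construction of fractional iterates. Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\psi(\log x)$ for $x>1$. For $\gamma>0$ and $x\ge1$, set
$$\log^{[\gamma]}(x)=\psi^{-1}\big(\max(1,\psi(x)-\gamma)\big).$$
Then $\log^{[\gamma]}\circ\log^{[\gamma']}=\log^{[\gamma+\gamma']}$, and $\log^{[1]}=\log$ on $[e,\infty)$.

**Corollary 5.3.** *Let $0<\gamma<1$ and $f=\log^{[\gamma]}$. For each of the four notions of Definition 2, the least number of hints of a horizon scheme is exactly $1+\lceil1/\gamma\rceil$.*

Finally, an adviser who sees both $\theta$ and $n$ might be able to send less than either kind of advice requires alone. For two arms this does not happen at first order.

**Theorem 5.4.** *Let $K=2$, $\beta>0$ and $\Lambda=\min\{\log(1/\varepsilon),\log\log n\}$. As $\Lambda\to\infty$, every $n^\beta$-$\mathcal R$ scheme uses $\Omega(\Lambda/\log\Lambda)$ hints on $\Theta^\varepsilon\times\{2,\dots,n\}$, and some $n^\beta$-$\mathcal R$ scheme uses $O(\Lambda)$. The optimal advice thus has $(1+o(1))\log_2\Lambda$ bits.*

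We leave open the cost of joint advice for $K\ge3$.

## 6. Proofs

We use the following form of Hoeffding's inequality. Let $M_s$ be the centred partial sums of i.i.d. variables in $[0,1]$. Then, for $a,b>0$,
$$\mathbb P\big(\exists s:\ |M_s|\ge as+b\big)\le2e^{-8ab}.\tag{3}$$
This is the maximal inequality for the nonnegative supermartingales $\exp(\pm8aM_s-8a^2s)$.

### 6.1. Proof of Proposition 2.1

Let $M_{k,s}=\sum_{t\le s}(X_{k,t}-\mu_k)$, $T=n-T_{k^*}(n)$ and $\bar R_n=\sum_k\Delta_kT_k(n)$. Then
$$\hat R_n-\bar R_n=(M_{k^*,n}-M_{k^*,n-T})-\sum_{k\ne k^*}M_{k,T_k(n)}.$$
Apply (3) with $a=\Delta/4$ and $b=\beta\log n/(2\Delta)$ to each suboptimal arm, and to the reversed sequence $X_{k^*,n},\dots,X_{k^*,1}$. Outside an event of probability at most $2Kn^{-\beta}\le2K/f(n)$,
$$|\hat R_n-\bar R_n|\le\frac{\Delta T}2+Kb\le\frac{\bar R_n}2+\frac{K\beta\log n}{2\Delta}.$$
When this holds, $T_k(n)\ge(2C+K\beta)\log n/(\Delta\Delta_k)$ for some $k\neq k^*$ implies $\hat R_n\ge C\log n/\Delta$. Conversely, $T_k(n)<C'\log n/(\Delta\Delta_k)$ for all $k\ne k^*$ implies $\hat R_n<K(3C'+\beta)\log n/(2\Delta)$. This proves the equivalence with (1).

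The same argument for a fixed $\theta$ gives the equivalence of the weak notions. Finally, $f$-$\mathcal T$ implies (1) because $\Delta\le\Delta_k$. ∎

### 6.2. Proof of Theorem 3.1

All our lower bounds use Bernoulli environments with means in $[1/4,3/4]$. We identify them with their vectors of means. The first lemma is a standard change of measure, in the data-processing form of [10].

**Lemma 6.1.** *Fix an anytime policy, $\theta,\tilde\theta\in[1/4,3/4]^K$, an arm $k$, an integer $N\ge1$ and a real $s>0$. Let $E=\{T_\ell(N)<s\text{ for all }\ell\ne k\}$. If $\mathbb P_\theta(E)\ge1/2$, then*
$$\mathbb P_{\tilde\theta}\big(T_k(N)\ge N-Ks\big)\ge\frac14\exp\Big(-12N(\mu_k-\tilde\mu_k)^2-12s\sum_{\ell\ne k}(\mu_\ell-\tilde\mu_\ell)^2\Big).$$

*Proof.* Run the policy until time $N$, or until it requests the $\lceil s\rceil$-th reward of an arm $\ell\neq k$. This decides $E$. Hence $E$ is determined by the seed, the first $N$ rewards of arm $k$, and the first $\lceil s\rceil-1$ rewards of each other arm.

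On $[1/4,3/4]$ the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$. The divergence between the two laws of these variables is thus at most
$$H=6N(\mu_k-\tilde\mu_k)^2+6s\sum_{\ell\ne k}(\mu_\ell-\tilde\mu_\ell)^2.$$
By data processing,
$$H\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\tilde\theta}(E)\big)\ge\tfrac12\log\frac1{\mathbb P_{\tilde\theta}(E)}-\log2.$$
So $\mathbb P_{\tilde\theta}(E)\ge e^{-2H}/4$, and $T_k(N)\ge N-Ks$ on $E$. ∎

The next lemma states rules (a) and (b) precisely. The comparison of time $n$ with a time of order $\log n$ comes from [18].

**Lemma 6.2.** *Let $\theta,\tilde\theta\in[1/4,3/4]^K$ share a hint in an environment scheme. Let $x$ be the best mean of $\theta$, and let $y$ be the mean of a suboptimal arm $k$ of $\tilde\theta$.*

*(a) Under either assumption of Theorem 3.1, $x\ne y$.*

*(b) If the scheme is $n^\beta$-w$\mathcal T$ and $\mathbb P_{\tilde\theta}(T_k(n)\ge G\log n)=O(n^{-\beta})$, then $(x-y)^2\ge\beta/(24G)$.*

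*Proof.* Permute $\theta$ so that its best arm is $k$. The hint is unchanged, so the same policy is run in both environments.

Suppose that the scheme is $f$-w$\mathcal T$ with $f\to\infty$. There is $C_\theta$ such that, with $s=C_\theta\log N$, we have $\mathbb P_\theta(E)\to1$ as $N\to\infty$. Given $G>0$, take $N=\lceil2G\log n\rceil$. For large $n$ we have $N\le n$ and $N-Ks\ge G\log n$. Lemma 6.1 then gives
$$\mathbb P_{\tilde\theta}\big(T_k(n)\ge G\log n\big)\ge\tfrac14\,e^{-12N(x-y)^2}N^{-12KC_\theta}.$$
The right side is $n^{-24G(x-y)^2+o(1)}$, which proves (b). If $x=y$, it is of the order of a negative power of $\log n$, whatever $G$ is. This proves (a) under the first assumption.

Under the second assumption, take $N=n$ and $s=\log n/(24K)$. Markov's inequality gives $\mathbb P_\theta(E)\to1$. If $x=y$, Lemma 6.1 yields $\mathbb P_{\tilde\theta}(T_k(n)\ge n/2)\ge n^{-1/2}/4$ for large $n$. The expected regret in $\tilde\theta$ is then at least of order $\sqrt n$, a contradiction. ∎

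Now consider the grid of points $1/4+t\varepsilon$, for $t=0,\dots,\lfloor1/(2\varepsilon)\rfloor$. It has more than $2^{L-1}$ points. For a grid point $x$, let $P(x)$ be the set of hints of the environments $(x,y,\dots,y)$, where $y<x$ is in the grid.

If $y<x$, the hint of $(x,y,\dots,y)$ belongs to $P(x)$, and by Lemma 6.2(a) it does not belong to $P(y)$. The sets $P(x)$ are therefore distinct, and $2^m>2^{L-1}$. If the hint is a function of $\mu^*$, then $P(x)$ is a singleton for every grid point except the lowest. Hence $m\ge\lfloor1/(2\varepsilon)\rfloor$. ∎

### 6.3. Proof of Theorem 3.2

Since $m\ge1$, we may assume that $L$ is large. Let $J=\lfloor\log_3(1/(2\varepsilon))\rfloor$. We identify a word $x\in\{0,1\}^J$ with the number $\frac14+\sum_jx_j3^{-j}\in[\frac14,\frac34]$.

Two words *split at $j$* if $j$ is the first position where they differ. If $x$ and $y$ split at $j$ and $x_j=1$, then
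$$\tfrac12\,3^{-j}\le x-y\le\tfrac32\,3^{-j}.\tag{4}$$
In particular, distinct words are at least $\varepsilon$ apart. When $x_j=1$, we write $x^{(j)}=x-3^{-j}$ for the word obtained by changing that digit to 0.

Fix an integer $d\ge1$ and a set $A$ of words. Call position $j$ a *hole of $A$ at $x$* if there is a word $y$ such that:

- $y$ agrees with $x$ on positions $1,\dots,j-1$;
- no word of $A$ agrees with $y$ on positions $1,\dots,\min(j+d-1,J)$.

This depends on $x$ only through $x_1,\dots,x_{j-1}$. Let $Z_A(x)$ be the number of holes of $A$ at $x$. The next lemma is a discrete analogue of the exponential integrability of the Marcinkiewicz integral [21].

**Lemma 6.3.** *If $x$ is a uniformly random word, then for every integer $q\ge1$,*
$$\mathbb P\big(x\in A,\ Z_A(x)\ge dq\big)\le(1-2^{-d})^q.$$
*Hence, for $p\ge1$, $\mathbb E[\mathbf 1_A(x)Z_A(x)^p]\le\Gamma_p$, where $\Gamma_p$ depends only on $p$ and $d$.*

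*Proof.* Let $\sigma_1$ be the first hole, and let $\sigma_{q+1}$ be the first hole at or after $\sigma_q+d$. Let $B_q$ be the event that $\sigma_q$ exists and some word of $A$ agrees with $x$ up to position $\min(\sigma_q+d-1,J)$. Let $B_0$ be the sure event. Then $B_q\subset B_{q-1}$.

The event $B_{q-1}\cap\{\sigma_q=j\}$ is determined by $x_1,\dots,x_{j-1}$. Given these digits, fix a word $y$ that witnesses the hole $j$. With probability at least $2^{-d}$, the word $x$ agrees with $y$ up to position $\min(j+d-1,J)$, and then $B_q$ fails. Thus $\mathbb P(B_q)\le(1-2^{-d})\mathbb P(B_{q-1})$.

If $Z_A(x)\ge dq$, then $\sigma_q$ exists, since otherwise all holes would lie in $q-1$ windows of length $d$. If also $x\in A$, then $B_q$ holds. ∎

For a hint $i$, let $A_i$ be the set of best means of the environments of $\Theta^\varepsilon$ that have hint $i$ and whose means are all words. Let $C'=2C+K\beta$, and choose $d$ such that $\frac32\,3^{-d}<\sqrt{\beta/(24C')}$. We will use the following fact.

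> $(\ast)$ Suppose that such an environment has hint $i$, best mean $x$, and an arm $k$ of mean $x^{(j)}$ with $\mathbb P(T_k(n)\ge C'9^j\log n)=O(n^{-\beta})$. Then $j$ is a hole of $A_i$ at $x$.

Indeed, by Lemma 6.2(b), every word of $A_i$ is at distance more than $\frac32\,3^{-j-d}$ from $x^{(j)}$. By (4), none of them agrees with $x^{(j)}$ up to position $\min(j+d-1,J)$.

*Proof of (i).* Take a word $x$ and any $K-1$ distinct positions $p_2,\dots,p_K$ at which its digit is 1. Let $i$ be the hint of $(x,x^{(p_2)},\dots,x^{(p_K)})$. Then $x\in A_i$, and by $(\ast)$ all these positions are holes of $A_i$ at $x$. Writing $|x|$ for the number of ones in $x$, we get
$$\binom{|x|}{K-1}\le\sum_i\mathbf 1_{A_i}(x)\,Z_{A_i}(x)^{K-1}.$$
Averaging over $x$ gives $2^{-(K-1)}\binom J{K-1}\le m\,\Gamma_{K-1}$, which proves (i).

*Proof of (ii).* Let $Q(x,j)$ be the set of hints $i$ such that $x\in A_i$ and $j$ is a hole of $A_i$ at $x$. Lemma 6.3 gives $\sum_j\mathbb E|Q(x,j)|\le m\Gamma_1$. So we can fix $j>J/2$ with $\mathbb E|Q(x,j)|\le2m\Gamma_1/J$.

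Set $q=8m\Gamma_1/J$. By Markov's inequality, at least a quarter of all words satisfy both $x_j=1$ and $|Q(x,j)|\le q$. Among them we can choose $2^{j-3}$ words whose prefixes of length $j-1$ are distinct.

Let $y<x$ be two chosen words. They split before $j$, so $y<x^{(j)}<x$. The environment $(x,x^{(j)},y,\dots,y)$ thus has $\Delta=\Delta_2=3^{-j}$. Let $i$ be its hint. By (1) for arm 2 and by $(\ast)$, we have $i\in Q(x,j)$. By Lemma 6.2(a) for arm 3, we have $y\notin A_i$, so $i\notin Q(y,j)$.

The sets $Q(x,j)$ of the chosen words are therefore distinct. There are at most $(m+1)^q$ sets of at most $q$ hints, so
$$\frac J2-3\le\frac{8m\Gamma_1}J\log_2(m+1).$$
Either $m\ge J^2$, or $\log_2(m+1)\le2\log_2J$. In both cases (ii) follows. ∎

### 6.4. Proof of Theorem 4.1

For an arm $\ell$ and a level $j$, inequality (3) with $a=2^{-j-1}$ and $b=2^{j-1}u$ gives
$$\mathbb P_\theta\big(\exists s\ge4^ju:\ |\hat X_{\ell,s}-\mu_\ell|\ge2^{-j}\big)\le2e^{-2u}.$$
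Exclude these events for the pairs $(k^*,j)$, $j\in S$, and for the pair $(k,r_k)$. This costs a probability of at most $2Ke^{-2u}$. Note that $|x'-x|<2^{-j}$ implies $c_j(x')\in V_j(x)$.

If $w(\hat X_{k^*,s})=4^{-j}$, then $c_j(\hat X_{k^*,s})\notin V_j(\mu^*)$, and hence $s<4^ju$. So the index $s\,w(\hat X_{k^*,s})$ of the best arm is always smaller than $u$.

For $s=\lceil4^{r_k}u\rceil$, we have $c_{r_k}(\hat X_{k,s})\in V_{r_k}(\mu_k)$, which is disjoint from $W_{r_k}$. Thus $s\,w(\hat X_{k,s})\ge u$. Arm $k$ is never pulled after its $s$-th pull, and $s<1+4^{r_k}u$. ∎

### 6.5. Proof of Theorem 4.2

In each scheme, the hint specifies a sieve that fits $\theta$ with some levels $(r_k)$, and the agent runs SIEVE. Taking $u=\frac\beta2\log n$ in Theorem 4.1, and then integrating its bound over $u$, we get
$$\mathbb P_\theta\Big(T_k(n)\ge1+\tfrac\beta2\,4^{r_k}\log n\Big)\le\frac{2K}{n^\beta},\qquad\mathbb E_\theta T_k(\infty)\le1+4^{r_k}\,\frac{1+\log2K}2.\tag{5}$$
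So every such scheme is $n^\beta$-w$\mathcal T$ and has bounded expected regret. Set $j^*=\max_{k\ne k^*}j_k$. On $\Theta^\varepsilon$ we have $2\le j_k\le j^*\le L+3$.

*Proof of (i).* Let $r_k=j_k$ and $S=\{j_k:k\neq k^*\}$. For $j\in S$, let $W_j=V_j(\mu^*)+9\mathbb Z$. This sieve is determined by (2). Since $3\le2^{j_k}\Delta_k<6$, we have $c_{j_k}(\mu^*)-c_{j_k}(\mu_k)\in\{3,4,5,6\}$. An element of $V_{j_k}(\mu^*)$ and an element of $V_{j_k}(\mu_k)$ thus differ by an integer between 1 and 8, so the sieve fits.

As $4^{j_k}<36/\Delta_k^2$, (5) gives the $n^\beta$-$\mathcal T$ property and the bound on the expected regret. Each pair in (2) takes at most $9(L+2)$ values, which gives the count.

For (ii) and (iii) we use the following lemma.

**Lemma 6.4.** *Let $S$ be a set of at most $K-1$ levels, with largest element $j$. There is a list of $41jK^{3|S|+1}$ sieves indexed by $S$ with the following property. For every $\theta\in\Theta^+$ and all levels $r_k\in S$ with $r_k\ge j_k$, some sieve of the list fits $\theta$ with levels $(r_k)$.*

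*Proof.* Put each integer in each $W_r$, $r\in S$, independently with probability $1/K$. Since $r_k\ge j_k$, the sets $V_{r_k}(\mu^*)$ and $V_{r_k}(\mu_k)$ are disjoint. The sieve therefore fits with probability at least
$$K^{-3|S|}(1-1/K)^{3(K-1)}\ge e^{-3}K^{-3|S|}.$$
A list of $41jK^{3|S|+1}$ independent sieves contains none that fits with probability at most $e^{-2jK}$.

Whether a sieve fits depends only on the levels $(r_k)$ and on $c_j(\mu_1),\dots,c_j(\mu_K)$, because $c_j$ determines $c_r$ for $r\le j$. There are at most $(j(2^j+1))^K\le4^{jK}$ such cases. Since $4<e^2$, a union bound concludes. ∎

Fix one such list for each $S$. Below, $r_k$ is a function of $j_k$ and $j^*$, the set $S$ is $\{r_k:k\neq k^*\}$, and the hint is the first sieve of the list that fits with these levels. It does not depend on the labels of the arms.

*Proof of (ii).* Let $r_k=j^*-e_k$. Here $e_k=0$ if $j_k=j^*$, and otherwise $e_k$ is the largest element of $\{1,2,4,\dots\}$ not exceeding $j^*-j_k$. Then $j_k\le r_k\le(j^*+j_k)/2$, so
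$$4^{r_k}\le2^{j^*+j_k}<\frac{36}{\Delta\Delta_k}.$$
By (5) and Proposition 2.1, the scheme is $n^\beta$-$\mathcal R$. For each value of $j^*$ there are at most $(2+\log_2j^*)^{K-2}$ sets $S$, each with a list of length $O(j^*)$. Summing over $j^*\le L+3$ gives the count.

*Proof of (iii).* Let all the $r_k$ equal the smallest power of two that is at least $j^*$. On $\Theta^\varepsilon$ this is less than $2(L+3)$. The powers of two below that bound sum to at most $4(L+3)$, so at most $164K^4(L+3)$ sieves are used. ∎

### 6.6. Proof of Theorem 5.1

The two lemmas below also serve for Theorem 5.2.

**Lemma 6.5.** *Let $f$ be as in Theorem 5.2, and consider an $f$-w$\mathcal T$ horizon scheme. There is $D\ge2\beta$ such that, for all large $n$ and all integers $N$,*
$$D\log n\le N\le f(n)^{1/D}\ \Longrightarrow\ h(N)\ne h(n).$$

*Proof.* Let $\theta=(\frac12,\frac14,\dots,\frac14)$, and let $\tilde\theta$ be obtained by raising the second mean to $\frac34$. Choose $C,\tilde C$ such that $\mathbb P(T_\ell(n)\ge C\log n)\le\tilde C/f(n)$ for all $n\ge2$ and all suboptimal arms $\ell$ of both environments. Let $D=\max(2\beta,6C)$.

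Suppose that $N$ is in the stated range and that $h(N)=h(n)$, so that the same policy serves both horizons. Apply Lemma 6.1 with $k=1$ and $s=C\log N$. For large $n$ we have $N\le\sqrt n$, $\mathbb P_\theta(E)\ge1/2$ and $N-Ks\ge N/2\ge C\log n$. Hence
$$\frac{\tilde C}{f(n)}\ge\mathbb P_{\tilde\theta}\big(T_1(n)\ge C\log n\big)\ge\tfrac14N^{-3C}\ge\tfrac14f(n)^{-1/2}.$$
This is false for large $n$. ∎

The second lemma is the usual analysis of upper confidence bounds [1, 2].

**Lemma 6.6.** *Let $(\lambda_t)$ be a nonnegative sequence. Consider the policy that pulls every arm once and then, at time $t$, maximises*
$$\hat X_{k,T_k(t-1)}+\sqrt{\frac{\lambda_t+\log t}{T_k(t-1)}}.$$
*If $\lambda_t=\lambda$ for $t_0\le t\le n$, then with probability at least $1-4Ke^{-2\lambda}$,*
$$T_k(n)\le t_0+1+\frac{4(\lambda+\log n)}{\Delta_k^2}\quad\text{for all }k\ne k^*.$$

*Proof.* By Hoeffding's inequality, $|\hat X_{k,s}-\mu_k|\le\sqrt{(\lambda+\log s)/s}$ for all $k$ and $s$, except with probability at most $2Ke^{-2\lambda}\sum_ss^{-2}\le4Ke^{-2\lambda}$. Suppose that this holds, and let $t\in[t_0,n]$ with $t>K$. The index of $k^*$ is at least $\mu^*$, and that of $k$ is at most $\mu_k+2\sqrt{(\lambda+\log n)/T_k(t-1)}$. So arm $k$ is pulled at time $t$ only if $T_k(t-1)\le4(\lambda+\log n)/\Delta_k^2$. ∎

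For the upper bound of Theorem 5.1, use the hint $i=\lceil\log_2\log_2n\rceil$ and the constant sequence $\lambda_t=\beta2^i$. Since $\log n\le2^i\le2\log_2n$, Lemma 6.6 with $t_0=1$ shows that the scheme is $n^\beta$-$\mathcal T$.

For the lower bound, apply Lemma 6.5 with $f(n)=n^\beta$. Let $p=\lceil D/\beta\rceil\ge 2$ and $N_i=\lceil D\log n\rceil^{p^i}$ for $i\ge0$. If $i<i'$ and $N_{i'}\le n$, then $D\log N_{i'}\le N_i\le N_{i'}^{\beta/D}$. For large $n$, the horizons $N_i\le n$ therefore have distinct hints. There are $(1+o(1))\log\log n/\log p$ of them. ∎

### 6.7. Proofs of Theorem 5.2 and Corollary 5.3

*Proof of (i).* Suppose that such a scheme exists, and take $D$ from Lemma 6.5. Let $\phi(x)=\lfloor f(x)^{1/D}\rfloor$. For large $x$ we have $f(x)^{1/(2D)}\le\phi(x)\le\sqrt x$. Set $N_0=n$ and $N_{i+1}=\phi(N_i)$. By the assumption with $c=1/(2D)$, for large $n$,
$$N_0>N_1>\dots>N_{m-1}\ge D\log(n+1).$$
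For $i<i'\le m-1$ we have $D\log N_i\le N_{i'}\le f(N_i)^{1/D}$. So $N_0,\dots,N_{m-1}$ carry $m$ distinct hints.

These inequalities remain true when $N_0$ is replaced by $n+1$ and $N_1,\dots,N_{m-1}$ are kept. Thus $h(n)$ and $h(n+1)$ both equal the only hint not carried by $N_1,\dots,N_{m-1}$. It follows that $h$ is eventually constant. This contradicts $h(\phi(n))\ne h(n)$, since $\phi(n)\to\infty$.

*Proof of (ii).* Let $g=f^c$. Decreasing $c$ preserves the assumption, so we may suppose that $g(x)\le\sqrt x$. Let $a_0=2$, and let $a_{i+1}$ be the least integer $n$ with $g(n)\ge a_i$. Then $a_{i+1}\ge a_i^2$.

For $a_i\le n<a_{i+1}$, the hint is $i\bmod m$. Given the hint $r$, the agent runs the policy of Lemma 6.6 with $\lambda_t=c^{-1}\log a_{i(t)}$, where $i(t)$ is the least $i\ge0$ such that $i\equiv r\pmod m$ and $t<a_{i+1}$.

Let $a_i\le n<a_{i+1}$ with $i\ge m$, and set $t_0=a_{i-m+1}$. For $t_0\le t\le n$ we have $i(t)=i$. Since $g(n)<a_i\le n$, the value $\lambda=c^{-1}\log a_i$ satisfies
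$$\log f(n)\le\lambda\le c^{-1}\log n.$$
Moreover, by monotonicity of $g$,
$$t_0\le g^{[m-1]}(a_i)=O(\log n).$$
Lemma 6.6 now gives the $f$-$\mathcal T$ bound. The finitely many horizons $n<a_m$ are covered by enlarging $C$. ∎

*Proof of Corollary 5.3.* By Proposition 2.1, it suffices to prove achievability for $f$-$\mathcal T$ and impossibility for $f$-w$\mathcal T$. If $(m-1)\gamma\ge1$, Theorem 5.2(ii) applies with $c=1$.

Suppose that $m\ge2$ and $(m-1)\gamma<1$. The function $\psi$ is increasing and 1-Lipschitz, and $\psi(x)=3+\psi(\log\log\log x)$ for large $x$. Hence $\psi(x^c)-\psi(x)\to0$ as $x\to\infty$, for each $c>0$. It follows that
$$\psi\big((f^c)^{[m-1]}(n)\big)=\psi(n)-(m-1)\gamma+o(1),\qquad\psi\big((\log n)^2\big)=\psi(n)-1+o(1).$$
So $(f^c)^{[m-1]}(n)\ge(\log n)^2$ for large $n$, and Theorem 5.2(i) applies. Taking $m=\lceil1/\gamma\rceil\ge2$ concludes. ∎

### 6.8. Proof of Theorem 5.4

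For the upper bound, consider a horizon $n'$. Use the scheme of Theorem 4.2(i) if $\log(1/\Delta)\le\log\log n'$, and the scheme of Theorem 5.1 otherwise. The resulting scheme is $n^\beta$-$\mathcal T$. On $\Theta^\varepsilon\times\{2,\dots,n\}$, the first case implies $\log(1/\Delta)\le\Lambda$ and the second implies $\log\log n'\le\Lambda$. So $O(\Lambda)$ hints are used.

For the lower bound, Proposition 2.1 with $K=2$ shows that the scheme is $n^\beta$-$\mathcal T$, with some constants $C,\tilde C$. Let $m$ be the number of hints that it uses on $\Theta^\varepsilon\times\{2,\dots,n\}$, which we may assume finite. Fix an integer $D\ge\max(2,216C/\beta)$. Let $J$ be the largest integer such that $3^{-J}/2\ge\varepsilon$ and $2^{D^{2J}}\le n$. Then $J$ is of order $\Lambda$.

We use the words of length $J$ from Section 6.3, and the horizons $n_j=2^{D^{J+j}}$ for $1\le j\le J$. For words $y<x$ that split at $j$, set
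$$\chi(y,x)=h\big((x,y),n_j\big).$$

*Claim.* For large $J$, if $z<y$ split at $j$ and $y<x$ split at $j'>j$, then $\chi(z,y)\ne\chi(y,x)$.

Suppose otherwise. The same policy then serves $\theta=(y,z)$ at horizon $N=n_j$ and $\tilde\theta=(y,x)$ at horizon $n_{j'}\ge N^D$. Let
$$s=\frac{C\log N}{(y-z)^2},\qquad s'=\frac{C\log n_{j'}}{(x-y)^2}.$$
Both are at most $4C\,9^JD^{2J}$, while $N\ge2^{D^J}$. For large $J$ we thus have $N-2s\ge s'$ and $\mathbb P_\theta(T_2(N)<s)\ge1/2$. The words $z$ and $x$ also split at $j$, so $x-z\le3(y-z)$ by (4). Lemma 6.1 with $k=1$ gives
$$\tilde Cn_{j'}^{-\beta}\ge\mathbb P_{\tilde\theta}\big(T_1(n_{j'})\ge s'\big)\ge\tfrac14N^{-108C}\ge\tfrac14n_{j'}^{-\beta/2}.$$
This is false for large $J$, which proves the claim.

For a word $x$, let $P_x(j)$ be the set of hints $\chi(y,x)$ over the words $y<x$ that split from $x$ at a position at most $j$. These sets form a chain
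$$\emptyset=P_x(0)\subseteq P_x(1)\subseteq\dots\subseteq P_x(J).$$
Each hint enters the chain at one of $J$ positions or never, so there are at most $(J+1)^m$ chains.

If $y<x$ split at $j$, the claim shows that $\chi(y,x)\in P_x(j)\setminus P_y(j-1)$. Hence two words with the same chain can split only at a position where that chain grows. There are at most $m$ such positions, so at most $2^m$ words share a chain. We conclude that $2^J\le(2J+2)^m$, that is,
$$m\ge\frac J{\log_2(2J+2)}.$$
Since $J$ is of order $\Lambda$, this is the required bound. ∎
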